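\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A short proof of the entropy inequalities\\ for quantum pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accessible information of a quantum pyramid, an ensemble of equiprobable
pure states with a common real inner product, is governed by tight lower
bounds for the Shannon entropy proposed by Holevo and Utkin. Their proof was
completed in 2026 by Zhang and by Arulandu. We give a short self-contained
proof of these bounds for acute, obtuse and flat pyramids, over the whole
parameter ranges proposed. In the hardest, obtuse, case only the first-order
condition for a minimum is used. It shows that the minimal value is the
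logarithm of a sum of squares of roots of an equation $u\ln|u|=c$, and for
$c>0$ the squares of three distinct real roots add up to more than $2$. The
flat case follows in the limit, and the acute case by quadratic
interpolation.
\end{abstract}

\section{Introduction}

The accessible information of an ensemble of quantum states is the largest
mutual information between the label of the state and the outcome of a
measurement. It is known exactly for few ensembles. For $m$ equiprobable
pure states with a common real inner product, a \textit{quantum pyramid},
the optimal measurement was conjectured by Englert and \v{R}eh\'{a}\v{c}ek
\cite{eng}. Holevo and Utkin \cite{hu} reduced the conjecture to a family of
tight \textit{entropy inequalities}: theorem 2 of \cite{hu} for acute
pyramids, and theorem 3 for obtuse pyramids, with the flat pyramid as its
limiting case. These are the statements proved here. In section
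\ref{sec:crit} we recall how such inequalities determine the accessible
information, and in section \ref{sec:ineq} we formulate them.

The \textit{acute} inequality (subsection \ref{acute}) was treated in
\cite{hu} by examining all two-valued critical points, with arbitrary
multiplicities. Its endpoint is the sharp log-Sobolev inequality for the
complete graph of Diaconis and Saloff-Coste \cite{dsc}, whose nonlinear form
was found by Gu and Polyanskiy \cite{gp}. In our proof one quadratic
interpolation replaces the study of critical points.

The main difficulty lies in the \textit{obtuse} inequality (subsection
\ref{obtuse}), where the coordinates of a critical point can take three
values. That such points are not minimizers was checked numerically in
\cite{hu} and proved by Arulandu \cite{aru}. He restricts the multiplicities
of the values by second-order conditions, computes the determinant of the
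Hessian on a two-dimensional subspace, and reduces its sign, after changes
of variables, to an inequality between branches of the Lambert function. The
\textit{flat} inequality (subsection \ref{flat}) was obtained by Zhang
\cite{zhang}, and also in \cite{aru}, from a more general $\ell_p$
inequality, which we do not consider.

Our observation is that one can estimate the \textit{value} at a
three-valued critical point, without deciding whether the point is a local
minimum. After a rescaling, the coordinates $u_j$ of a critical point solve
one equation $u\ln|u|=c$, and the critical value is $\ln\sum_j u_j^2$. If
three different roots occur, the sum is at least $2$, so the point does no
better than the vector $(1,-1,0,\dots,0)/\sqrt2$. Repeating a root cannot
decrease the sum, so the Hessian is not needed and the dimension plays no
role in this step. The estimate for three roots is an integrated form of the
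Lambert function inequality of \cite{aru} (see remark \ref{rem}), and we
derive it from $2\sinh s+\tanh s\ge3s$, $s\ge0$.

The two theorems are proved in section \ref{sec:proofs}. We use only
calculus and basic properties of the entropy, and assume no result of the
papers cited.

\section{Accessible information: reduction to entropy inequalities}
\label{sec:crit}

Throughout the paper $m\ge2$, $n=m-1$, and logarithms are natural. For a
vector $z=\sum_jz_je_j\in\mathbb{C}^m$ put $S(z)=\sum_j z_j$ and, if
$\|z\|=1$,
\[
H(z)=-\sum_{j=1}^m|z_j|^2\ln|z_j|^2\qquad(0\ln0=0).
\]
Let $P$ be the projection onto $e_0=(1,\dots,1)/\sqrt m$. For
$0\le\sigma\le m$ define
\[
\rho_\sigma=\frac{\sigma}{m}P+\frac{m-\sigma}{mn}(I-P),\qquad
\psi_j=\sqrt m\,\rho_\sigma^{1/2}e_j,\quad j=1,\dots,m.
\]
The $\psi_j$ are unit vectors with
$\langle\psi_j|\psi_k\rangle=(\sigma-1)/n$ for $j\ne k$. Taken with
probabilities $1/m$ they form the quantum pyramid with average state
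$\rho_\sigma$. It is acute for $\sigma>1$, obtuse for $0<\sigma<1$ and flat
for $\sigma=0$. Denote its accessible information by $A(\sigma)$. We need
only the sufficiency part of the optimality criterion of \cite{ljm},
\cite{hu}, in the following form.

\begin{prop}\label{crit}
Suppose that $H(z)\ge\mu|S(z)|^2+\lambda$ for all unit vectors $z$ in the
range of $\rho_\sigma$. Suppose also that equality holds for real unit
vectors $x,y$ (possibly equal) with $S(x)^2\le\sigma\le S(y)^2$. Then
\[
A(\sigma)=\ln m-\mu\sigma-\lambda .
\]
\end{prop}

\begin{proof}
Refining an observable does not decrease the information, so consider
observables with components $|\varphi_k\rangle\langle\varphi_k|$. Write
$\rho_\sigma^{1/2}\varphi_k=\sqrt{q_k}\,z^k$ with $\|z^k\|=1$, omitting the
outcomes with $q_k=0$. The joint probability of the label $j$ and the
outcome $k$ is $q_k|z^k_j|^2$, so the information equals
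$\ln m-\sum_kq_kH(z^k)$. Moreover,
\begin{equation}\label{dec}
\sum_kq_k|z^k\rangle\langle z^k|=\rho_\sigma ,
\end{equation}
whence $\sum_kq_k|S(z^k)|^2=\sigma$. This gives
$A(\sigma)\le\ln m-\mu\sigma-\lambda$.

Conversely, every decomposition (\ref{dec}) comes from an observable: take
$\varphi_k=\sqrt{q_k}\,\rho_\sigma^{-1/2}z^k$, with the inverse on the
range, and add the projection onto the kernel. The average of
$|x\rangle\langle x|$ over the permutations of coordinates is
$\rho_{S(x)^2}$, and likewise for $y$. Since $\rho_\sigma$ is affine in
$\sigma$, it has a decomposition consisting of permutations of $x$ and $y$,
and this attains the bound.
\end{proof}

\section{The entropy inequalities: statements and consequences}
\label{sec:ineq}

\subsection{Acute pyramids}\label{acute}

For $r\ge1$ put
\begin{equation}\label{defs}
\begin{gathered}
v_r=\frac{(r,1,\dots,1)}{\sqrt{r^2+n}},\\
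\mu(r)=\frac{2r\ln r}{(r-1)(r+n)},\qquad
\lambda(r)=\ln(r^2+n)-\frac{2r\ln r}{r-1},
\end{gathered}
\end{equation}
the values at $r=1$ being defined by continuity. We have
\begin{equation}\label{HS}
H(v_r)=\ln(r^2+n)-\frac{2r^2\ln r}{r^2+n},\qquad
S(v_r)^2=\frac{(r+n)^2}{r^2+n},
\end{equation}
and therefore $H(v_r)=\mu(r)S(v_r)^2+\lambda(r)$.

\begin{Th}\label{th1}
Let $m\ge2$ and $r\ge n$. Then for all unit vectors $z\in\mathbb{C}^m$
\begin{equation}\label{ac}
H(z)\ge\mu(r)|S(z)|^2+\lambda(r).
\end{equation}
Equality holds at the permutations of $v_r$ and, if $r=n$, also at
$v_1=e_0$.
\end{Th}

The parameter used in \cite{hu} is
\begin{equation}\label{p}
p=\frac{r^2}{r^2+n},
\end{equation}
so that $r\ge n$ means $p\ge\frac{m-1}{m}$. The coefficients
$\mu_0(p),\mu_1(p)$ of that paper are $\mu(r),-\lambda(r)$ divided by
$\ln2$. Thus (\ref{ac}) with $z_j=\sqrt{t_j}$ is theorem 2 of \cite{hu}. The
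tangency asserted there follows from the equality at $v_r$, where both sides
are smooth. Here and below the endpoint $p=1$ is just $H\ge0$.

\subsection{Obtuse pyramids}\label{obtuse}

Now there are two competing vectors,
\[
\tilde v_r=\frac{(r,-1,\dots,-1)}{\sqrt{r^2+n}},\qquad
w=\frac{(1,-1,0,\dots,0)}{\sqrt2}.
\]
Put
\[
\nu(r)=\frac{2r\ln r}{(r+1)(r-n)}\quad(r>n),\qquad
\tilde\lambda(r)=\ln(r^2+n)-\frac{2r\ln r}{r+1}\quad(r\ge1).
\]
Since $H(\tilde v_r)=H(v_r)$ and $S(\tilde v_r)^2=(r-n)^2/(r^2+n)$, the
function $H+\nu(r)|S|^2$ equals $\tilde\lambda(r)$ at $\tilde v_r$. At $w$
it equals $\ln2$.

\begin{Th}\label{th2}
Let $m\ge2$ and $r>n$. Then
\begin{equation}\label{ob}
\min_{z\in\mathbb{C}^m,\ \|z\|=1}\left\{H(z)+\nu(r)|S(z)|^2\right\}
=\min\{\ln2,\ \tilde\lambda(r)\}.
\end{equation}
\end{Th}

The next statement tells which of the two values is smaller.

\begin{prop}\label{thr}
The function $\tilde\lambda$ decreases strictly from $\ln m$ to $0$ on
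$[1,\infty)$, so $\tilde\lambda(r_m)=\ln2$ for a unique $r_m\ge1$. One has
$r_2=1$, $r_m>n$ for $3\le m\le6$, and $r_m<n$ for $m\ge7$.
\end{prop}

\begin{proof}
The limiting values are immediate. For $r>1$,
\[
\frac{(r+1)^2}{2}\,\tilde\lambda'(r)=\frac{(r-n)(r+1)}{r^2+n}-\ln r
\le\frac{r^2-1}{r^2+1}-\ln r=\tanh(\ln r)-\ln r<0 .
\]
It remains to compare $\ln2$ with
\begin{equation}\label{ln}
\tilde\lambda(n)=\ln m-\frac{m-2}{m}\ln(m-1)
=\ln\frac{m}{m-1}+\frac{2\ln(m-1)}{m}.
\end{equation}
The difference $\tilde\lambda(n)-\ln 2$ has the sign of
$(m/2)^m-(m-1)^{m-2}$. For $m=3,\dots,7$ we find $27/8>2$, $16>9$,
$3125/32>64$, $729>625$ and $(7/2)^7<6^5$. For $m\ge7$ both terms of the
last expression in (\ref{ln}) decrease.
\end{proof}

\begin{Cor}\label{cor1}
Let $r\ge r_m$ if $3\le m\le6$, and let $r>n$ if $m=2$ or $m\ge7$. Then for
all unit vectors $z\in\mathbb{C}^m$
\begin{equation}\label{ob2}
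H(z)\ge-\nu(r)|S(z)|^2+\tilde\lambda(r),
\end{equation}
with equality at the permutations of $\tilde v_r$. In particular, for
$3\le m\le6$,
\begin{equation}\label{ob3}
H(z)\ge-\nu(r_m)|S(z)|^2+\ln2,
\end{equation}
with equality at the permutations of both $\tilde v_{r_m}$ and $w$.
\end{Cor}

Under (\ref{p}), the coefficients $\tilde\mu_0(p),\tilde\mu_1(p)$ of
\cite{hu} are $-\nu(r),-\tilde\lambda(r)$ divided by $\ln2$. The critical
parameters of that paper are $p(m)=r_m^2/(r_m^2+n)$ and
$\tau_o(m)=(r_m-n)/(r_m+1)$. So proposition \ref{thr} and corollary
\ref{cor1} give theorem 3 of \cite{hu}, apart from the endpoint $r=n$. There
$\nu$ is infinite for $m\ge3$ and the inequality concerns vectors with
$S(z)=0$, to which we turn next.

\subsection{Flat pyramids}\label{flat}

\begin{Cor}\label{cor2}
For unit vectors $z\in\mathbb{C}^m$ with $S(z)=0$,
\begin{equation}\label{fl}
H(z)\ge\begin{cases}
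\ln2,&2\le m\le6,\\
\ln m-\frac{m-2}{m}\ln(m-1),&m\ge7.
\end{cases}
\end{equation}
Equality holds at $w$ in the first case and at $\tilde v_n$ in the second.
\end{Cor}

\begin{proof}
By theorem \ref{th2}, $H(z)\ge\min\{\ln2,\tilde\lambda(r)\}$ for every
$r>n$. Let $r\downarrow n$ and use proposition \ref{thr}. Finally,
$H(w)=\ln2$ and $H(\tilde v_n)=\tilde\lambda(n)$.
\end{proof}

\subsection{The optimal observables}

For $m\ge3$ put $\sigma_+=S(v_n)^2=4n/m$. Put
$\sigma_-=S(\tilde v_{r_m})^2$ if $m\le6$, and $\sigma_-=0$ if $m\ge7$.

\begin{Cor}\label{cor3}
For $m\ge3$ the accessible information of the pyramid is
\[
A(\sigma)=\begin{cases}
\ln\frac m2+\nu(r_m)\,\sigma,&0\le\sigma<\sigma_-,\\[2pt]
\ln m-H(\psi_1),&\sigma_-\le\sigma\le\sigma_+,\\[2pt]
\frac{m-\sigma}{m-2}\ln(m-1),&\sigma_+<\sigma\le m.
\end{cases}
\]
\end{Cor}

\begin{proof}
Apply proposition \ref{crit}. For the first line use (\ref{ob3}) with $x=w$,
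$y=\tilde v_{r_m}$. For the third use (\ref{ac}) with $r=n$, $x=v_n$,
$y=e_0$; here $\mu(n)=\frac{\ln(m-1)}{m-2}$ and $\lambda(n)=\ln m-m\mu(n)$.
For the second take $x=y=\psi_1$, noting that $S(\psi_1)^2=\sigma$. In this
range $\psi_1$ is $v_r$ with $r\ge n$, or $e_1$, or $\tilde v_r$ with
$r\ge\max\{n,r_m\}$. It therefore gives equality in (\ref{ac}), in $H\ge0$,
or in one of (\ref{ob2}), (\ref{fl}), respectively.
\end{proof}

In the middle range the measurement in the basis $\{e_j\}$, the square-root
measurement, is optimal. In the first and third ranges, for $0<\sigma<m$,
the construction in proposition \ref{crit} gives vectors $\varphi_k$
proportional to
\[
e_k+\frac{t-1}{\sqrt m}\,e_0,\qquad t=\tau\sqrt{\frac{m-\sigma}{n\sigma}} .
\]
In the first range $\tau=\tau_o(m)$, and the observable is completed by
multiples of the vectors $e_j-e_k$, which alone remain at $\sigma=0$. In the
third range $\tau=\frac{2(m-1)}{m-2}$, and it is completed by a multiple of
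$e_0$. These are the observables conjectured in \cite{eng}, in the form
given in \cite{hu}.

\section{Proofs}\label{sec:proofs}

\subsection{The acute case: theorem \ref{th1}}

The following lemma is a form of a special case of proposition 8 in
\cite{gp}. We prove it by Hermite interpolation, a classical tool for moment
problems which was applied to the entropy of quantum measurements in
\cite{ss}.

\begin{Lem}\label{herm}
Let $x$ be a unit vector with positive coordinates, and let $S(x)=S(v_t)$
for some $t>1$. Then $H(x)\ge H(v_t)$.
\end{Lem}

\begin{proof}
Write $v_t=(a,b,\dots,b)$ and $S=S(x)$. The Cauchy--Schwarz inequality for
the coordinates other than $x_j$ gives $(S-x_j)^2+nx_j^2\le n$. The function
$(S-y)^2+ny^2$ increases strictly for $y\ge S/m$ and equals $n$ at
$y=a>S/m$. Hence $x_j\le a$ for all $j$.

Let $f(y)=-y^2\ln y^2$, and let $Q$ be the polynomial of degree at most two
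with $Q(a)=f(a)$, $Q(b)=f(b)$, $Q'(b)=f'(b)$. Since $f'''(y)=-4/y$, the
remainder formula gives, with some $\xi>0$,
\[
f(y)-Q(y)=\tfrac16f'''(\xi)(y-a)(y-b)^2\ge0,\qquad 0<y\le a.
\]
The vectors $x$ and $v_t$ have the same sum and the same sum of squares, so
$H(x)\ge\sum_jQ(x_j)=Q(a)+nQ(b)=H(v_t)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th1}]
As $\mu(r)>0$, we may replace each $z_j$ by $|z_j|$. By continuity we may
assume that all $z_j>0$ and $z\ne e_0$, so that $1<S(z)^2<m$. From
(\ref{HS}),
\begin{equation}\label{der}
\frac{d}{dt}S(v_t)^2=-\frac{2n(t-1)(t+n)}{(t^2+n)^2},\qquad
\frac{d}{dt}H(v_t)=\mu(t)\,\frac{d}{dt}S(v_t)^2 .
\end{equation}
In particular $S(v_t)^2$ decreases from $m$ to $1$ on $[1,\infty)$. By lemma
\ref{herm} it suffices to show that
\[
G(t)=H(v_t)-\mu(r)S(v_t)^2,\qquad t\ge1,
\]
is smallest at $t=r$, where it equals $\lambda(r)$.

By (\ref{der}), for $t>1$ the derivative $G'(t)$ has the sign of
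$k(t)-k(r)$, where
\[
k(t)=\frac{2}{\mu(t)}=\int_0^1\left(t^s+nt^{-s}\right)ds .
\]
This is a strictly convex function of $\ln t$, and its derivative with
respect to $\ln t$ at $t=n$ is
\[
\int_0^1s\,(n^s-n^{1-s})\,ds=\int_{1/2}^1(2s-1)(n^s-n^{1-s})\,ds\ge0 .
\]
Thus $k$ increases on $[n,\infty)$, and $G(t)\ge G(r)$ for $t\ge n$.

On $[1,n]$ the function $k(t)-k(r)$ is convex in $\ln t$ and nonpositive at
$t=n$, so it can change sign only from plus to minus. Hence
$G\ge\min\{G(1),G(n)\}$ on this interval. Finally, (\ref{HS}) gives
\[
G(1)-G(n)=\frac{(n-1)^2}{m}\bigl(\mu(n)-\mu(r)\bigr)\ge0 .
\]
So $G\ge G(n)\ge G(r)$ on $[1,n]$ as well. If $r=n$, then $G(1)=G(r)$, which
is the additional case of equality.
\end{proof}

\subsection{The obtuse case: theorem \ref{th2}}

\begin{Lem}\label{roots}
If $c>0$ and the equation $u\ln|u|=c$ has three distinct real roots, then
the sum of their squares is greater than $2$.
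\end{Lem}

\begin{proof}
The function $u\ln|u|$ is positive only on $(1,\infty)$, where it increases,
and on $(-1,0)$, where it rises from $0$ to the value $1/e$ at $u=-1/e$ and
then falls to $0$. So there are three roots exactly when $c<1/e$, and they
can be written as
\[
e^{\alpha},\quad-e^{-\beta},\quad-e^{-\gamma},\qquad
\alpha>0,\quad0<\beta<1<\gamma .
\]
They depend smoothly on $c\in(0,1/e)$ and tend to $1,-1,0$ as
$c\downarrow0$. For each root $du/dc=1/(1+\ln|u|)$, whence
\begin{equation}\label{du}
\frac{d}{dc}\frac{u^2}{2}=\frac{u}{1+\ln|u|},\qquad
\frac{d^2}{dc^2}\frac{u^2}{2}=\frac{\ln|u|}{(1+\ln|u|)^3}.
\end{equation}
The sum of squares $N(c)$ therefore satisfies $N(0+)=2$, $N'(0+)=0$ and
\[
\frac12N''(c)=\frac{\alpha}{(1+\alpha)^3}
+\left[\frac{\gamma}{(\gamma-1)^3}-\frac{\beta}{(1-\beta)^3}\right].
\]
It is enough to show that the bracket is nonnegative, for then $N''>0$,
$N'>0$ and $N>2$.

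Write $\gamma=q^3\beta$ with $q>1$. The bracket is nonnegative if and only
if $q(1-\beta)\ge q^3\beta-1$, that is, $\beta\le(q+1)/(q^3+q)$. From
$\beta e^{-\beta}=c=\gamma e^{-\gamma}$ we get $\beta=3\ln q/(q^3-1)$. So we
need
\begin{equation}\label{kar}
3\ln q\le\frac{(q^3-1)(q+1)}{q^3+q}=q-\frac1q+\frac{q^2-1}{q^2+1}.
\end{equation}
With $q=e^s$ this reads $3s\le2\sinh s+\tanh s$. Both sides vanish at $s=0$,
and the derivative of the right side is
$\cosh s+\cosh s+(\cosh s)^{-2}\ge3$ by the inequality of arithmetic and
geometric means.
\end{proof}

The passage to real vectors and the Lagrange equation in the next proof
follow \cite{hu}.

\begin{proof}[Proof of theorem \ref{th2}]
Let $F=H+\nu(r)|S|^2$, and let $\ell$ be its minimum on the unit sphere.
Testing with $w$ and $\tilde v_r$ gives
$\ell\le\min\{\ln2,\tilde\lambda(r)\}$. We assume that $\ell<\ln2$ and show
that $\ell=\tilde\lambda(r)$.

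Any unit vector can be written as $z=\sqrt\theta\,x+i\sqrt{1-\theta}\,y$
with real unit vectors $x,y$ and $0\le\theta\le1$. Concavity of the entropy
gives $F(z)\ge\theta F(x)+(1-\theta)F(y)$. So the minimum is attained at a
real vector $x$, and we may take $S(x)\ge0$. The function $y^2\ln y^2$ is
continuously differentiable on the whole real line, so there is a Lagrange
multiplier $\kappa$ with
\[
x_j\ln x_j^2+\kappa x_j=\nu(r)S(x),\qquad j=1,\dots,m .
\]
Multiplying by $x_j$ and summing, we find $\kappa=F(x)=\ell$. Hence the
vector $u=e^{\ell/2}x$ satisfies
\begin{equation}\label{key}
u_j\ln|u_j|=c\quad(j=1,\dots,m),\qquad\sum_{j=1}^mu_j^2=e^{\ell}<2,
\end{equation}
where $c=\frac12\nu(r)S(u)\ge0$.

If $c=0$, then all $u_j\in\{0,\pm1\}$ and $S(u)=0$. Since $u\ne0$, at least
two coordinates are nonzero, contrary to (\ref{key}). Thus $c>0$ and
$S(u)>0$, so no coordinate vanishes and at least one is positive. A positive
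coordinate exceeds $1$, so by (\ref{key}) there is only one. If two of the
negative coordinates were different, $u$ would contain three distinct roots,
and lemma \ref{roots} would contradict (\ref{key}). Therefore, up to a
permutation,
\[
u=b\,(t,-1,\dots,-1),\qquad b>0,
\]
and $t>n$ because $S(u)>0$.

Now (\ref{key}) says that $\ln(bt)=c/(bt)$ and $\ln b=-c/b$, while
$c/b=\frac12\nu(r)(t-n)$. Subtracting, we get
$\ln t=\frac12\nu(r)(t-n)(1+1/t)$, that is, $\nu(t)=\nu(r)$. But
\[
\frac{1}{\nu(t)}=\frac{t-n}{t-1}\cdot\frac{\sinh(\ln t)}{\ln t},
\]
and for $t>n$ both factors are positive, the first is nondecreasing and the
second is strictly increasing. Hence $t=r$ and
$\ell=F(\tilde v_r)=\tilde\lambda(r)$.
\end{proof}

\begin{Rem}\label{rem}
Substituting $u=c/\ln|u|$ into (\ref{du}) gives
\[
\frac{N'(c)}{2c}=\frac1{\alpha(1+\alpha)}-\frac1{\beta(1-\beta)}
+\frac1{\gamma(\gamma-1)} .
\]
The positivity of the right side, obtained above on the way to $N>2$, is due
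to Arulandu (\cite{aru}, lemma A.1), who arrives at it from the determinant
of the Hessian. The simplification comes from recognizing it as the
derivative of $N$, which by (\ref{key}) controls the critical value itself.
Inequality (\ref{kar}) is classical. It is Karamata's bound for the
logarithmic mean (see \cite{mit}), and in the variable $s$ it is the
hyperbolic Huygens inequality (see \cite{ns}).
\end{Rem}

\end{document}
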